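# ON BAYES' ESTIMATES FOR SMOOTH ARCS OF DISCRETE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Freedman (1963) showed that on a countable state space the posterior can converge almost surely to the wrong distribution, although the true distribution $\theta$ lies in the carrier of the prior. His first example has one real parameter with a uniform prior, but the parametrization badly distorts distance. He asked what happens without distortion, when the prior has a continuous positive density with respect to length on a smooth arc ([4], Section 5). Call such a prior *flat*. This paper finds sharp conditions under which flat priors give consistency, the root-$n$ rate, and asymptotic normality. The positive results hold for surfaces of any finite dimension. The matching counterexamples are arcs.

Freedman measured length in $l_1$. There, almost sure consistency follows from a short argument going back to Le Cam [11] and Barron [2], and we claim no novelty for it. Sections 3 and 4 show that it can fail in every $l_p$ with $p>1$, the Euclidean norm included, and identify the distributions at which it can fail. Fix $\theta$ and $p>1$.

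* All flat priors on $C^\infty$ arcs in $l_p$ through $\theta$ are consistent at $\theta$ **if and only if $\theta$ has finite entropy**.
* For analytic arcs, the necessary and sufficient condition is $\sum\theta(i)\log\log[e/\theta(i)]<\infty$.

For $C^\infty$ arcs we also find exactly when consistency in probability is guaranteed, and exactly when the posterior can be made to converge almost surely to a prescribed wrong distribution.

Sections 5 and 6 return to $l_1$, with $\theta$ an interior point of the surface. Nothing is assumed about moments, supports or Hellinger distances. The results are these.

| Smoothness in $l_1$ | Conclusion for flat priors | The conclusion can fail under |
|---|---|---|
| Lipschitz first derivative | root-$n$ rate in probability | any weaker modulus of continuity |
| continuous second derivative | normality in probability | a Lipschitz first derivative |
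| Dini continuous second derivative | almost sure normality | any modulus that is not Dini |

In the first line we obtain the worst rate for every modulus. For a Hölder derivative with exponent less than 1, it is $(n^{-1}\log n)^{1/2}$, attained along a subsequence. In the second line the Fisher information may be infinite.

The later counterexamples of [5] and [6] concern generic priors and mixtures of tail-free priors, not smooth families. The consistency theorems of Freedman ([4], Theorem 2), Schwartz [13] and, for parametric models, [1] need prior mass in Kullback–Leibler neighborhoods; see [9] for alternatives. Our hypotheses put no bound on Kullback–Leibler divergences. The root-$n$ theorems of [3], [8], [11] rest on conditions in the Hellinger metric. Logarithmic factors are familiar in upper bounds [7], and Theorem 3 shows when they really occur. Le Cam's normality theorem ([14], Theorem 10.1) assumes differentiability in quadratic mean, hence finite information. Almost sure versions such as [12] impose conditions on the log likelihood. Normal limits with infinite information are known for special families [8], [15]. Apart from Theorem 1(a), the theorems below appear to be new.

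## 2. Notations and definitions

Let $I$ be countably infinite, and let $\Lambda$ be the set of probabilities on $I$, with coordinatewise convergence. The observations $X_1,X_2,\dots$ are independent with distribution $\theta\in\Lambda$. The symbols $P$, $E$ and "a.s." refer to $\theta$. A function on $I$ is regarded as a random variable by evaluating it at $X_1$.

A *surface* is a continuous one-to-one map $t\to\lambda_t$ into $\Lambda$ from a compact convex set $T\subset R^d$ with nonempty interior. It is an *arc* if $d=1$. It is $C^k$ *in* $l_p$ if it is $k$ times continuously differentiable as a map into $l_p$ and its first derivative has rank $d$ everywhere. It is *analytic* in $l_p$ if it also extends holomorphically to a complex neighborhood of $T$, and *entire* if it extends to $\mathbb C^d$. We always suppose $0\in T$ and $\lambda_0=\theta$. We write $P_t$ and $E_t$ for sampling from $\lambda_t$.

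DEFINITION 1. *A prior on a surface is flat if $t$ has a continuous positive density $f$ on $T$.*

On a $C^1$ arc in $l_p$, this is the same as having a continuous positive density with respect to $l_p$ length. Put
$$L_n(t)=\prod_{j\le n}\frac{\lambda_t(X_j)}{\theta(X_j)},\qquad D_n=\int L_n(t)\,dt,$$
with $L_n=0$ off $T$. Let $\pi_n$ be the posterior of $t$, let $\mu_n$ be the posterior of $\lambda_t$, and let $\beta_n=\int\lambda_t\,\pi_n(dt)$ be the Bayes' estimate. For a flat prior,
$$\pi_n(dt)\le C D_n^{-1}L_n(t)\,dt.\tag{1}$$
The prior is *consistent* at $\theta$ if $\mu_n\to\delta_\theta$ weakly a.s., where $\delta_\theta$ is point mass at $\theta$.

On the support of $\theta$ define $\kappa(i)=\log[1/\theta(i)]$ and $\kappa^*=\log(1+\kappa)$. Write
$$H(\theta)=E\kappa,\quad H^*(\theta)=E\kappa^*,\quad M_n=\max_{j\le n}\kappa(X_j),\quad M_n^*=\max_{j\le n}\kappa^*(X_j).$$
Thus $H$ is the entropy. For a nonnegative function $Y$ on $I$, the Borel–Cantelli lemmas give, a.s.,
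$$n^{-1}\max_{j\le n}Y(X_j)\to0\ \text{ if }EY<\infty,\qquad \limsup n^{-1}Y(X_n)=\infty\ \text{ otherwise.}\tag{2}$$

*Miscellaneous conventions.* The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at 0. A $C^k$ surface is $C^{k,\omega}$ if its $k$th derivative has modulus of continuity $O(\omega)$. We write $C^{1,1}$ when $k=1$ and $\omega(x)=x$.

## 3. Finite entropy gives consistency

Smoothness in any $l_p$ implies smoothness in $l_\infty$, so the last three parts of the following theorem apply to every $p$.

THEOREM 1. *A flat prior on a surface through $\theta$ is consistent at $\theta$ in each of these cases:*

(a) *the surface is Lipschitz in $l_1$;*

(b) *it is Lipschitz in $l_\infty$, and $H(\theta)<\infty$;*

(c) *it is analytic in $l_\infty$, and $H^*(\theta)<\infty$.*

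*Moreover,* (d) *if the surface is $C^\infty$ in $l_\infty$, then a.s. $\mu_n\to\delta_\theta$ along every subsequence on which $M_n/n$ is bounded.*

We begin with two standard estimates. The first is Schwartz's testing argument [13]. For an event $G$ determined by $X_1,\dots,X_n$,
$$E[L_n(t);G]\le P_t(G).\tag{3}$$
For finite $F\subset I$ put $\Delta_F(t)=\max_{i\in F}|\lambda_t(i)-\theta(i)|$. Let $G_n(\epsilon)$ be the event that the relative frequency of each $i\in F$ is within $\epsilon$ of $\theta(i)$. Hoeffding's inequality gives
$$P[G_n(\epsilon)^c]\le2|F|e^{-2n\epsilon^2},\qquad P_t[G_n(\epsilon)]\le e^{-2n(\Delta_F(t)-\epsilon)_+^2}\le e^{2n\epsilon^2-n\Delta_F(t)^2}.\tag{4}$$
Given $\delta>0$, compactness provides $F$ and $\epsilon>0$ with $\Delta_F(t)\ge2\epsilon$ for $|t|\ge\delta$. By (3), (4) and the Borel–Cantelli lemma,
$$\int_{|t|\ge\delta}L_n(t)\,dt\le e^{-n\epsilon^2}\quad\text{eventually a.s.}\tag{5}$$

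The second estimate is Le Cam's. Let $\rho(t)^2=\sum_i[\lambda_t(i)^{1/2}-\theta(i)^{1/2}]^2$. The number $E[1-L_n(t)]^+$ is the variation distance between the two laws of the sample, so it is at most $n^{1/2}\rho(t)$. Hence, for $B\subset T$ of positive volume $|B|$,
$$P\Big\{\int_BL_n(t)\,dt<\tfrac12|B|\Big\}\le2\sup_{t\in B}n^{1/2}\rho(t).\tag{6}$$

By convexity, $T$ contains a cone $\{rv:0\le r\le r_0,\ v\in\mathcal V\}$, where $\mathcal V$ is a set of unit vectors of positive surface measure (counting measure if $d=1$).

LEMMA 1. *Let $k\ge1$. Suppose each function $r\to\lambda_{rv}(i)$ is within $Cr^k$ of a polynomial of degree less than $k$ on $[0,r_0]$, with $C$ independent of $i\in I$ and $v\in\mathcal V$. Then, with a nonrandom error term,*
$$\log D_n\ge-(d/k)M_n-o(n).\tag{7}$$

PROOF. Fix $v$ and the sample. Let $\psi_j$ be the polynomial belonging to $X_j$, divided by $\theta(X_j)$. Since $\psi_j(0)=1$, it is a product of at most $k-1$ factors $1-r/z$, with $z$ complex. Put $\tau=n^{-3}e^{-M_n/k}$. For $r\le\tau$,
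$$|\lambda_{rv}(X_j)/\theta(X_j)-\psi_j(r)|\le Cn^{-3k}.$$
Let $\nu$ be the probability $dr/(r\log n)$ on $[\tau/n,\tau]$. Since $|1-r/z|\ge|1-r/|z||$, we have for every $z\ne0$
$$\int\log^-|1-r/z|\,d\nu\le\frac1{\log n}\int_0^2\big|\log|1-y|\big|\frac{dy}y=\frac C{\log n},\qquad \nu\{|1-r/z|<n^{-2}\}\le Cn^{-2}.$$
There are at most $kn$ factors in all. For large $n$, therefore, on a set of $\nu$-measure at least $\frac12$, every factor has modulus at least $n^{-2}$ and $\prod_j|\psi_j(r)|\ge e^{-Cn/\log n}$.

On this set $|\psi_j(r)|\ge n^{-2(k-1)}$. As $\lambda_{rv}\ge0$, it follows that $\lambda_{rv}(X_j)/\theta(X_j)\ge(1-1/n)|\psi_j(r)|$, so $L_n(rv)\ge ce^{-Cn/\log n}$. The integral of $r^{d-1}$ over the set is at least $\frac12(\tau/n)^d$. Integration over $v$ gives (7). ∎

PROOF OF THEOREM 1. By (1) and (5), it is enough to show that $\log D_n\ge-o(n)$ along the sequence in question.

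For (a), apply (6) to the part of the cone where $r\le n^{-4}$. There $\rho(t)^2\le\|\lambda_t-\theta\|_1\le Cn^{-4}$. The resulting probabilities are summable, so $D_n\ge cn^{-4d}$ eventually a.s.

For (b), use Lemma 1 with $k=1$, and (2). For (d), use Lemma 1 with $k$ arbitrarily large.

For (c), shrink $r_0$ so that $z\to\lambda_{zv}$ is holomorphic and bounded in $l_\infty$ for $|z|\le2r_0$, uniformly in $v$. On this disc $|L_n(zv)|\le(Ce^{M_n})^n$. By Cauchy's estimates, a Taylor polynomial $\psi$ of order $N\le Cn(1+M_n)$ approximates $L_n(rv)$ within $\frac14$ on $[0,r_0]$. Also $\psi(0)=1$.

Markov's inequality for polynomials states that $\max|\psi'|\le2N^2r_0^{-1}\max|\psi|$ on $[0,r_0]$. So $|\psi|\ge\frac12$, and $L_n(rv)\ge\frac14$, on an interval of length $r_0/(4N^2)$. Hence $D_n\ge cN^{-2d}$, that is, $\log D_n\ge-2dM_n^*-O(\log n)$. Now use (2). ∎

## 4. Infinite entropy permits inconsistency

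The moment conditions of Theorem 1 cannot be weakened at any $\theta$.

THEOREM 2. *Let $\theta$ and $q$ be distinct points of $\Lambda$.*

Case A. *Suppose $H(\theta)=\infty$. There is an arc, $C^\infty$ in every $l_p$ with $p>1$, having $\theta$ as an interior point and $q$ as an end point, such that for every flat prior $\delta_q$ is a.s. a limit point of $\mu_n$. If $M_n/n\to\infty$ a.s., the arc can be chosen so that $\mu_n\to\delta_q$ a.s.*

Case B. *The same statements hold with $H^*$, $M_n^*$ and "entire" in place of $H$, $M_n$ and "$C^\infty$".*

COROLLARY 1. *Fix $\theta\in\Lambda$ and $1<p\le\infty$, and consider flat priors on arcs in $l_p$ through $\theta$.*

(i) *All those on $C^\infty$ arcs are consistent at $\theta$ if and only if $H(\theta)<\infty$.*

(ii) *All those on analytic arcs are consistent at $\theta$ if and only if $H^*(\theta)<\infty$.*

(iii) *All those on $C^\infty$ arcs satisfy $\mu_n\to\delta_\theta$ in probability if and only if $\sup_{x>0}xP(\kappa>x)<\infty$.*

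(iv) *Given $q\in\Lambda-\{\theta\}$, one of those on $C^\infty$ arcs satisfies $\mu_n\to\delta_q$ a.s. if and only if $M_n/n\to\infty$ a.s.*

The mechanism is Freedman's: a rare observation confines the likelihood to a very short interval at $\theta$ and a longer one at $q$. The difficulty is to arrange this smoothly under the weakest possible hypothesis. Let $Y=\kappa$ in Case A and $Y=\kappa^*$ in Case B, and write $\bar Y_n=\max_{j\le n}Y(X_j)$.

LEMMA 2. *Let $\theta$ have infinite support and let $q\in\Lambda-\{\theta\}$. Let $m:[0,\infty)\to\{1,2,\dots\}$ be nondecreasing, with $m(x)=o(x)$. There is an arc with the smoothness, interior point and end point described in Theorem 2, such that for every flat prior, a.s., $\mu_n\to\delta_q$ along every subsequence on which $m(\bar Y_n)\ge2n$.*

PROOF. *The arc.* Choose a state $i_0$ with $q(i_0)\ne\theta(i_0)$, and two other states $i_1,i_2$ in the support of $\theta$. Let $F=\{i_0,i_1,i_2\}$, and write $\mathbf 1_i$ for the unit vector at $i$. Let $v$ be a positive multiple of $\mathbf 1_{i_1}-\mathbf 1_{i_2}$ with $|v|\le\theta/2$. On $T=[-\frac12,1]$ put
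$$\gamma_t=(1-t^2)(\theta+tv)+t^2q=\theta+(t-t^3)v+t^2(q-\theta).$$
Then $\gamma_t\in\Lambda$ and $\frac12(1-t^2)\theta\le\gamma_t\le2\theta+q$. The vectors $v$ and $q-\theta$ are linearly independent on $F$. So the restriction of $\gamma_t$ to $F$ is a one-to-one function of $t\in T$ with nonvanishing derivative.

Choose an infinite subset $I_2$ of the support of $\theta$, disjoint from $F$, with $\sum_{I_2}\theta\kappa<\infty$. Let
$$I_1=\{i\notin F\cup I_2:\ \theta(i)>0,\ q(i)\le\theta(i)^{1/2}\}.$$
Where $q>\theta^{1/2}>0$ we have $\theta\kappa\le q\theta^{1/2}\kappa\le q$. Therefore
$$E[Y;X_1\notin I_1]<\infty.\tag{8}$$

Let $i\to i'$ be an injection of $I_1$ into $I_2$. Put $R(x)=\max\{2,\inf_{y\ge x}y/m(y)\}$. This function is nondecreasing and unbounded, and $m(x)\log R(x)=o(x)$. For $i\in I_1$ let $m_i=m(Y(i))$, $R_i=R(Y(i))$, and
$$\psi_i(t)=t^2[R_i(1-t)]^{2m_i}.$$
The arc is
$$\lambda_t=\gamma_t+\sum_{i\in I_1}\gamma_t(i)\,[1-e^{-\psi_i(t)}]\,(\mathbf 1_{i'}-\mathbf 1_i).\tag{9}$$
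It lies in $\Lambda$, agrees with $\gamma_t$ on $F$, and has $\lambda_0=\theta$, $\lambda_1=q$.

*Smoothness.* Fix $1<p<\infty$ and let $\epsilon=(p-1)/(2p)$. On $I_1$ we have $\theta+q\le2\theta^{1/2}$, so
$$[(\theta+q)e^{\epsilon\kappa}]^p\le2^{p-1}(\theta+q).$$
Thus $(\theta+q)e^{\epsilon\kappa}$ belongs to $l_p(I_1)$. On any fixed complex disc, $|\psi_i|\le e^{o(Y(i))}$ as $i$ leaves finite sets. By Cauchy's estimates, the same holds for each derivative of $\psi_i$.

In Case A, since $\psi_i\ge0$ on $T$, each derivative of the $i$th coefficient in (9) is $O([\theta(i)+q(i)]e^{\epsilon\kappa(i)})$ uniformly on $T$. In Case B, $|\psi_i|=o(\kappa(i))$ on each disc, so the coefficient obeys this bound on each disc. The vectors $\mathbf 1_{i'}-\mathbf 1_i$ have disjoint supports. Hence (9) converges in $l_p$, uniformly on $T$ with all derivatives in Case A, and uniformly on discs in Case B. The case $p=\infty$ follows.

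*The posterior.* Let $\bar\lambda=2\theta+q+\sum_{i\in I_1}(2\theta+q)(i)\mathbf 1_{i'}$. This vector dominates every $\lambda_t$ and has total mass at most 6. So $\prod_{j\le n}\bar\lambda(X_j)/\theta(X_j)$ has mean at most $6^n$, and is eventually at most $7^n$ a.s. For $i\in I_1$ we have $\lambda_t(i)\le\bar\lambda(i)e^{-\psi_i(t)}$. Eventually, then,
$$L_n(t)\le7^ne^{-\psi_i(t)}\quad\text{for all $t$ and every observed }i\in I_1.\tag{10}$$

Let $n\to\infty$ with $m(\bar Y_n)\ge2n$. Then $\bar Y_n/n\to\infty$. By (2) and (8), the maximum $\bar Y_n$ is eventually attained at some $i\in I_1$. For this $i$ we have $m_i\ge2n$, and $R=R_i$ tends to infinity.

If $1/(2R)\le1-t\le1/R$, then $\psi_l(t)\le1$ for every observed $l\in I_1$, because $R_l\le R$. So each factor of $L_n(t)$ is at least $1/(4eR)$, and
$$D_n\ge(2R)^{-1}(4eR)^{-n}.$$
On the other hand, for fixed $\delta>0$, (10) gives, once $\delta R\ge1$,
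$$\int_{t\le1-\delta}L_n\,dt\le7^n\int_{-\infty}^\infty e^{-t^2(\delta R)^{4n}}dt=\sqrt\pi\,7^n(\delta R)^{-2n}.$$
By (1), $\pi_n\{t\le1-\delta\}\le CR\,[28e/(\delta^2R)]^n\to0$. ∎

PROOF OF THEOREM 2. Since $EY=\infty$, the support of $\theta$ is infinite, and there are $0=x_1<x_2<\cdots\to\infty$ with $E[Y;x_k\le Y<x_{k+1}]\ge k$. Put $m_0(x)=x/k$ on $[x_k,x_{k+1})$ and $m(x)=1+\lfloor\sup_{y\le x}m_0(y)\rfloor$. Then $m(x)=o(x)$ and $Em(Y)=\infty$. By (2), $m(\bar Y_n)\ge2n$ infinitely often a.s., and Lemma 2 applies.

Suppose $\bar Y_n/n\to\infty$ a.s. Choose $n_1<n_2<\cdots$ with $P\{\bar Y_n<kn\text{ for some }n\ge n_k\}\le2^{-k}$. Let $a_n=k$ for $n_k\le n<n_{k+1}$, and $a_n=1$ for $n<n_1$. Then $\bar Y_n\ge na_n$ eventually a.s. Apply Lemma 2 with $m(x)=1+2\#\{n:na_n\le x\}$. ∎

PROOF OF COROLLARY 1. Parts (i), (ii) and (iv) follow from Theorems 1 and 2. If the supremum in (iii) is finite, $M_n/n$ is bounded in probability. Convergence in probability then follows from (5) and (7), with $k$ large.

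If it is infinite, choose increasing $x_k$ with $x_kP(\kappa>x_k)\ge k^2$, and put $n_k=\lfloor x_k/k\rfloor$. Then $P(M_{n_k}>x_k)\to1$. Apply Lemma 2 with $m(x)=1+2\max\{n_k:x_k\le x\}$, an empty maximum being 0. This gives $\mu_{n_k}\to\delta_q$ in probability. ∎

REMARK 1. Let $\theta(i)$ be proportional to $i^{-1}(\log i)^{-a}$ for $i\ge2$, where $a>1$. Then $P(\kappa>x)$ is of order $x^{1-a}$. For $a>2$, flat priors on $C^\infty$ arcs in $l_p$ are always consistent at $\theta$. For $a<2$ and $p>1$, the posterior can converge a.s. to any $q\in\Lambda$.

For $a=2$, take $q$ to be a point mass in Theorem 2. Then $\sum_i\min\{\bar\lambda(i),e^{-x}\}=O(1/x)$, so every $\lambda_t$ satisfies the condition in (iii). The Bayes' estimates converge in probability at every point of this arc, but they do not converge a.s. at $\theta$. This is the possibility Freedman left open, realized in every $l_p$ with $p>1$.

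## 5. Bounded curvature gives the root-$n$ rate

From now on smoothness refers to $l_1$, and 0 is interior to $T$. Given a modulus $\omega$, put
$$h=n^{-1/2},\qquad K=2+\omega(h)/h,\qquad\epsilon_n=(n^{-1}\log K)^{1/2}.$$

THEOREM 3. (a) *For a flat prior on a $C^{1,\omega}$ surface in $l_1$ with $\theta$ interior, $\int\|\lambda-\theta\|_1\,\mu_n(d\lambda)=O_P(\epsilon_n)$. In particular $\|\beta_n-\theta\|_1=O_P(\epsilon_n)$.*

(b) *Suppose $\omega(x)/x\to\infty$ as $x\to0$. There are a $C^{1,\omega}$ arc in $l_1$ with $\theta$ interior, a constant $c>0$, and a subsequence along which $P\{\|\beta_n-\theta\|_1\ge c\epsilon_n\}\to1$ for every flat prior. The arc has $C^\infty$ coordinates and satisfies $\frac12\theta\le\lambda_t\le\frac32\theta$.*

PROOF OF (a). We use the variable $x=t/h$, and take $n$ large. Nonnegativity forces $\lambda_0'(i)=0$ when $\theta(i)=0$. On the support of $\theta$ write
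$$s=\lambda_0'/\theta,\qquad\lambda_t/\theta=1+t\cdot s+r_t.$$
Then $Es=0$. By Taylor's formula and the concavity of $\omega$,
$$nE|r_{hx}|+n\lambda_{hx}\{i:\theta(i)=0\}\le CK|x|(1+|x|).\tag{11}$$

Nonnegativity also controls the tails of $s$. Let $b=2dh$, and let $e_l$ be the coordinate vectors of $R^d$. Since $\lambda_{\pm be_l}\ge0$, we have $b|s|\le d+\sum_{l,\pm}|r_{\pm be_l}|$. When $h|s|>1$, the sum on the right is at least $\frac12b|s|$. So by (11),
$$nE[h|s|;\,h|s|>1]\le CK.\tag{12}$$
Let $g=hs$ where $\theta>0$ and $h|s|\le1$, and $g=0$ elsewhere. Put
$$V=nE\,gg^{\mathsf T},\qquad\Sigma=V+K^2\,\mathrm{Id},\qquad|x|_\Sigma=(x^{\mathsf T}\Sigma x)^{1/2}\ge K|x|.$$

*The denominator.* Write $\lambda_{hx}/\theta-1=y=x\cdot g+y_1$. Then
$$[(1+y)^{1/2}-1]^2\le\min(y^2,|y|)\le4(x\cdot g)^2+2|y_1|.$$
By (11) and (12), $n\rho(hx)^2\le4|x|_\Sigma^2+C|x|_\Sigma$ for $|x|\le1$. Applying (6) to the ellipsoids $|x|_\Sigma\le\alpha$, with $\alpha$ small, gives
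$$\Big[\int L_n(hx)\,dx\Big]^{-1}=O_P\big((\det\Sigma)^{1/2}\big).\tag{13}$$

*The numerator.* The rank condition and compactness provide a finite $F$ with $\Delta_F(t)\ge c|t|$ on $T$. For $\sigma>0$ let
$$G=G_n(\sigma h)\cap\Big\{\Big|\Sigma^{-1/2}\sum_{j\le n}[g(X_j)-Eg]\Big|\le\sigma\Big\}.$$
By (4) and Chebyshev's inequality, $P(G^c)\le2|F|e^{-2\sigma^2}+d/\sigma^2$ and
$$P_{hx}(G)\le\exp(2\sigma^2-c|x|^2).\tag{14}$$

A second bound is needed because $V$ may be large. For $x\ne0$ let $\xi=x\cdot g/|x|_\Sigma$, so that $|\xi|\le1/K$ and $nE\xi^2\le1$. With $t=hx$, (11) gives
$$n(E_t\xi-E\xi)=\frac{x^{\mathsf T}Vx}{|x|_\Sigma}+nE\xi r_t\ge|x|_\Sigma-K|x|-C(1+|x|^2),$$
$$nE_t\xi^2=nE\xi^2(1+x\cdot g+r_t)\le C(1+|x|^2).$$
On $G$ we have $\sum_j\xi(X_j)\le nE\xi+\sigma$. Since $e^{-\xi}\le1-\xi+\xi^2$,
$$P_t(G)\le e^{\sigma+nE\xi}(E_te^{-\xi})^n\le\exp\{\sigma-|x|_\Sigma+CK(1+|x|^2)\}.$$
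Take the geometric mean of this bound and (14), with weights $\alpha/K$ and $1-\alpha/K$, where $\alpha$ is a small constant. The result is
$$P_{hx}(G)\le C_\sigma\exp(-c|x|^2-c|x|_\Sigma/K),$$
with $c$ independent of $\sigma$. Since $\sigma$ is arbitrary, (1), (3) and (13) show that for nonrandom functions $\chi_n\ge0$,
$$\int\chi_n(t/h)\,\pi_n(dt)=O_P\Big((\det\Sigma)^{1/2}\int\chi_n(x)\,e^{-c|x|^2-c|x|_\Sigma/K}dx\Big).\tag{15}$$

For $\chi_n(x)=|x|1\{|x|>A\}$, the right side is $O_P(K^de^{-cA^2/2})$. Take $A$ to be a large multiple of $(\log K)^{1/2}$, and use $\|\lambda_t-\theta\|_1\le C|t|$. ∎

The remaining examples have a common form: choose coin $k$ with probability $\alpha_k$, and toss it. Identify $I$ with $\{0,1,\dots\}\times\{+,-\}$, let $T=[-1,1]$, and put
$$\lambda_t(k,\pm)=\tfrac12\alpha_k[1\pm\varphi_k(t)].\tag{16}$$
Here $\alpha_k>0$, $\sum\alpha_k=1$, $\alpha_0\ge\frac12$ and $\varphi_0(t)=t/2$. For $k\ge1$, the $\varphi_k$ are $C^\infty$ functions with values in $[0,\frac12]$ and disjoint compact supports not containing 0. By disjointness, the arc is $C^r$ if $\alpha_k\varphi_k^{(j)}\to0$ uniformly for each $j\le r$. A common modulus of continuity for the $\alpha_k\varphi_k^{(r)}$ then serves, after doubling, for $\lambda^{(r)}$.

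Write $L_n=L_n^0L_n^1$, where $L_n^0$ is the contribution of coin 0. Given the choices of coins and the results of coin 0, $L^1_n(t)$ has mean 1 for every $t$. Suppose coin 0 has given $n_+$ pluses and $n_-$ minuses, and let $U=\frac12h(n_+-n_-)$. Given the choices of coins, $U^2$ has mean at most $\frac14$. When $n_++n_-\ge n/3$, which has probability tending to 1, two differentiations show that
$$Ux-x^2/2\le\log L_n^0(hx)\le Ux-x^2/54\qquad(hx\in T).\tag{17}$$

PROOF OF THEOREM 3(b). Coin $k$ is designed for a sample size $n=n_k$. At this size put
$$A=(\tfrac18\log K)^{1/2},\qquad\tau=K^{-1/4}=e^{-2A^2},\qquad\alpha_k=K^{1/4}/n.$$
Let $\varphi_k(hx)=\frac12$ for $x$ in $[-10A,-\tau]\cup[\tau,A]$, and let it vanish outside the $\tau/2$-neighborhood of this set. Arrange that $|\varphi_k^{(j)}|\le C(h\tau)^{-j}$ for $j=1,2$.

We have $K\to\infty$ and $K=O(n^{1/2})$. So the $n_k$ can be chosen to grow so fast that $\sum_{k\ge1}\alpha_k\le\frac12$, that $A\ge1$ and $h(10A+2)<1$ at each stage, and that $h(10A+2)$ at stage $k+1$ is less than $h\tau/2$ at stage $k$. The supports are then disjoint. Also $\alpha_k|\varphi_k'|\le CK^{1/2}h\to0$ and $\alpha_k|\varphi_k''|\le CK^{3/4}$. By concavity of $\omega$,
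$$\alpha_k|\varphi_k'(t)-\varphi_k'(t')|\le CK\min(|t-t'|,h)\le C\omega(|t-t'|).$$
Thus the arc is $C^{1,\omega}$.

Let $n=n_k\to\infty$. For $A+1\le x\le A+2$ we have $L_n^1(hx)=1$. So (17) gives $\int L_n(hx)\,dx\ge e^{-A^2}$ with probability tending to 1. Now split $\int(A-x)^+L_n(hx)\,dx$ into three parts.

By (17) and the conditional mean of $L_n^1$, the part over $|x|<\tau$ is $O_P(Ae^{-2A^2})$, and the part over $x<-10A$ is $O_P(e^{-3A^2/2})$. On $[-10A,-\tau]\cup[\tau,A]$, the factor $L_n^1(hx)$ does not depend on $x$, and its square root has mean $(1-c\alpha_k)^n\le\exp(-cK^{1/4})$. That part is therefore $O_P(A^2\exp(-2cK^{1/4}))$.

All three parts are $o_P(e^{-A^2})$. Hence the posterior mean of $x$ is at least $A-o_P(1)$. With probability tending to 1,
$$\beta_n(0,+)-\theta(0,+)=\tfrac14\alpha_0\int t\,\pi_n(dt)\ge hA/9=c\epsilon_n.\qquad∎$$

REMARK 2. The loss is not inherent in the estimation problem. The frequency of pluses on coin 0 estimates $t$, and hence $\lambda_t$, at the root-$n$ rate uniformly over the arc.

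## 6. Continuous curvature gives normality

On a $C^2$ surface define the matrix $u=\lambda_0''/\theta$ on the support of $\theta$. Put
$$S_n=\sum_{j\le n}s(X_j),\qquad J_n=\sum_{j\le n}(ss^{\mathsf T}-u)(X_j),\qquad Q_n(t)=t\cdot S_n-\tfrac12t^{\mathsf T}J_nt.$$
Thus $S_n$ is the score and $J_n$ the observed information. Off the support of $\theta$, the matrix $\lambda_0''(i)$ is nonnegative definite, so $-Eu$ is nonnegative definite. By the rank condition, $E[ss^{\mathsf T};|s|\le C]$ is positive definite for large $C$. Hence $J_n$ is eventually positive definite a.s. Let $\Phi_n$ be the normal distribution with mean $J_n^{-1}S_n$ and covariance $J_n^{-1}$. Its density is proportional to $e^{Q_n}$.

THEOREM 4. *Consider a flat prior on a surface in $l_1$ with $\theta$ interior.*

(a) *If the surface is $C^2$, the variation distance between $\pi_n$ and $\Phi_n$ tends to 0 in probability.*

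(b) *If it is $C^{2,\omega}$ and $\int_0^1\omega(x)\,dx/x<\infty$, then $E|s|^2<\infty$ and the distance tends to 0 a.s.*

Let $\Delta_n$ be the variation distance from $\pi_n$ to the set of all normal distributions.

THEOREM 5. (a) *There is a $C^{1,1}$ arc in $l_1$ on which, for every flat prior, $\Delta_n$ does not tend to 0 in probability.*

(b) *For each modulus with $\int_0^1\omega(x)\,dx/x=\infty$, there is a $C^{2,\omega}$ arc in $l_1$ on which, for every flat prior, $\limsup\Delta_n>0$ a.s.*

*Both arcs have $\theta$ interior, have $C^\infty$ coordinates, and satisfy $\frac12\theta\le\lambda_t\le\frac32\theta$.*

REMARK 3. The information can be infinite in Theorem 4(a). Let $\varphi$ be smooth, odd and bounded by $\frac12$, equal to $t$ for $|t|\le\frac14$, and constant for $t\ge\frac12$. In formula (16) take $\varphi_k(t)=\varphi(2^kt)$ and $\alpha_k=4^{-k}/k$ for $k\ge1$. The first derivatives are uniformly summable. The second derivatives tend uniformly to 0, and at most one is nonzero at any point. So the arc is $C^2$, while $Es^2\ge\sum1/k=\infty$.

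We first collect estimates for both parts of Theorem 4. Every $C^2$ surface is $C^{2,\omega}$ for some modulus $\omega$. So $r_t^*=r_t-\frac12t^{\mathsf T}ut$ satisfies $E|r_t^*|\le C|t|^2\omega(|t|)$. Let $w=|s|+|u|^{1/2}$, and let $b>0$ be small. If $|u|\le b^{-2}$ and all $|r^*_{\pm be_l}|\le1$, nonnegativity of $\lambda_{\pm be_l}$ gives $bw\le5d$. Therefore
$$P(w>5d/b)\le P(|u|>b^{-2})+Cb^2\omega(b).$$
Since $E|u|<\infty$, it follows that $y^2P(w>y)\to0$ as $y\to\infty$. In part (b), multiplying by $b^{-2}$ and summing over $b=2^{-k}$ gives $Ew^2<\infty$.

Let $a_t=t\cdot s-\frac12t^{\mathsf T}(ss^{\mathsf T}-u)t$, so that $Q_n(t)=\sum_{j\le n}a_t(X_j)$. Put
$$\bar a_t=a_t1\{|t|w\le1\},\qquad\bar Q_n(t)=\sum_{j\le n}\bar a_t(X_j),\qquad\eta_t=|e^{-\bar a_t}\lambda_t/\theta-1|.$$
When $|t|w\le1$, we have $e^{a_t}=1+t\cdot s+\frac12t^{\mathsf T}ut+O(|t|^3w^3)$. Otherwise $\eta_t\le2|t|^2w^2+|r_t^*|$. Thus
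$$\eta_t\le C\{|t|^2w^2\min(1,|t|w)+|r_t^*|\}.\tag{18}$$
Define
$$\Pi_n(t)=\prod_{j\le n}\big[1+\eta_t(X_j)1\{w(X_j)\le n^{1/2}\}\big]-1.$$
If $n\le N$ and $\max_{j\le N}w(X_j)\le N^{1/2}$, then for $t\in T$
$$|L_n(t)-e^{\bar Q_n(t)}|\le e^{\bar Q_n(t)}\,\Pi_N(t).\tag{19}$$

Finally let $\zeta=(hw)^31\{hw\le1\}$ and $b_n=nE\zeta+\omega(h)$. Then $b_n\to0$, because $nE\zeta\le h\int_0^{1/h}3y^2P(w>y)\,dy$. By (18),
$$y_n(x):=nE[\eta_{hx};\,hw\le1]\le C_1(1+|x|)^3b_n,\qquad E\Pi_n(hx)\le e^{y_n(x)}-1.\tag{20}$$

PROOF OF THEOREM 4(a). The surface is $C^{1,1}$, so the notation and estimates of Section 5 apply with $K=3$. The tail bound on $w$ gives $h\max_{j\le n}w(X_j)\to0$ in probability. Hence, with probability tending to 1, $hs(X_j)=g(X_j)$ for all $j\le n$.

By (12), $n|Eg|\le C$, so $\Sigma^{-1/2}hS_n=O_P(1)$. Also $nE|g|^4\to0$, by the calculation used for $b_n$. Therefore $h^2J_n=V-Eu+o_P(1)$. Since $V\ge c\,\mathrm{Id}$, we have $c\Sigma\le h^2J_n\le C\Sigma$ with probability tending to 1. Consequently, uniformly in $x$,
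$$-O_P(1)-C|x|_\Sigma^2\le Q_n(hx)\le O_P(1)-c|x|_\Sigma^2.\tag{21}$$

Fix $A$. With probability tending to 1, $\bar Q_n(hx)=Q_n(hx)$ throughout the ellipsoid $|x|_\Sigma\le A$. This ellipsoid lies in $|x|\le A$ and has volume $CA^d(\det\Sigma)^{-1/2}$. So (19), (20) and (21) give
$$\int_{|x|_\Sigma\le A}|L_n(hx)-e^{Q_n(hx)}|\,dx\Big/\int e^{Q_n(hx)}dx\to0\quad\text{in probability.}$$
This remains true if $A=A_n\to\infty$ slowly enough. The complement of the ellipsoid then has mass $o_P(1)$ under $\pi_n$ by (15), and under $\Phi_n$ by (21). On the ellipsoid, $f(hx)\to f(0)$ uniformly. ∎

PROOF OF THEOREM 4(b). Now $J_n/n$ converges a.s. to a finite positive definite matrix. We treat together all $n$ with $N/4<n\le N$, where $N=4^k$. In this proof $h=2^{-k}$, and $g$ and $\zeta$ are those for sample size $N$. We have
$$\sum_kb_N\le2Ew^2+\sum_k\omega(2^{-k})<\infty.$$
By (2) applied to $w^2$, eventually a.s. $\max_{j\le N}w(X_j)\le2^k$. Then (19) holds, and $h|S_n|\le Z$, where
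$$Z=1+\max_{n\le N}\Big|\sum_{j\le n}g(X_j)\Big|.$$

The posterior may wander a distance of order $Z$ from $x=0$, so we need estimates that allow for powers of $Z$. We have $|g|\le1$, $NE|g|^2\le C$ and $N|Eg|\le C$. By the moment inequalities of Rosenthal and Doob, each moment of $Z$ is bounded in $k$. We claim that for fixed $m$, and any function $\psi\ge0$ on $I$ with $y=NE\psi\le1$,
$$E\Big[Z^m\Big(\prod_{j\le N}[1+\psi(X_j)]-1\Big)\Big]\le C_my.\tag{22}$$
Indeed, changing $l$ observations changes $Z$ by at most $2l$. So the conditional mean of $Z^m$, given any $l\ge1$ of them, is at most $E(Z+2l)^m\le Cl^m$. Expanding the product bounds the left side of (22) by $C\sum_{l\ge1}l^my^l/l!$, which proves the claim.

*The central region.* Fix $A\ge1$. Applying (22) with $\psi=\zeta$ and $m=3$, and summing over $k$, shows that $Zh\max_{j\le N}w(X_j)\to0$ a.s. Hence eventually $\bar Q_n(hx)=Q_n(hx)$ for $|x|\le AZ$.

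Also $Z^3b_N\to0$ and $hZ\to0$ a.s., because their means are summable. So the ball $|x|\le AZ$ eventually lies in
$$B_k=\{x:hx\in T,\ C_1(1+|x|)^3b_N\le1\}.$$
On the ball, $2AZ/(1+|x|)\ge1$. By (20) and (22),
$$E\Big[Z^{d+4}\int_{B_k}(1+|x|)^{-d-4}\,\Pi_N(hx)\,dx\Big]\le Cb_N.$$
Summing over $k$ gives
$$\int_{|x|\le AZ}\Pi_N(hx)\,dx\to0\quad\text{a.s.}\tag{23}$$

*The outer region.* For $|t|\le\delta$ we have $|\bar a_t-a_t|\le2|t|^2w^21\{w>1/\delta\}$. By the strong law, there is $c_0>0$ such that for each small $\delta$, eventually a.s.,
$$Q_n(hx)\le Z|x|-2c_0|x|^2\ \text{ for all }x,\qquad\bar Q_n(hx)\le Z|x|-2c_0|x|^2\ \text{ for }|hx|\le\delta.$$
If $A\ge1/c_0$, the right sides are at most $-c_0|x|^2$ for $|x|>AZ$. By (18), we may also take $\delta$ so small that $y_N(x)\le\frac12c_0|x|^2$ for $|hx|\le\delta$. Then (20) and the inequality $e^y-1\le ye^y$ give
$$E\int_{|hx|\le\delta}e^{-c_0|x|^2}\,\Pi_N(hx)\,dx\le Cb_N,$$
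so this integral tends to 0 a.s. By (5), so does the integral of $L_n(hx)$ over $|hx|>\delta$.

Let $\Gamma_n=\int e^{Q_n(hx)}dx$. Since $h^2J_n$ is eventually bounded, $e^{Q_n}\le C\Gamma_n$ everywhere, and in particular $\Gamma_n\ge c$. Combining (19), (23) and the outer estimates,
$$\limsup_n\ \Gamma_n^{-1}\int|L_n(hx)-e^{Q_n(hx)}|\,dx\le C\int_{|x|>A}e^{-c_0|x|^2}dx\quad\text{a.s.}$$
Let $A\to\infty$. The theorem follows, because $\Phi_n$ converges weakly to point mass at 0 a.s., and $f$ is bounded, continuous and positive. ∎

PROOF OF THEOREM 5. Let $\omega_k=1$ for (a), and $\omega_k=\omega(2^{-k})$ for (b). In both cases $\sum\omega_k=\infty$. Let $\varphi$ be smooth and supported in $(1,2)$, with values in $[0,\frac12]$, and equal to $\frac12$ on $[\frac54,\frac74]$. In (16) take
$$\varphi_k(t)=\varphi(2^kt),\qquad\alpha_k=\epsilon4^{-k}\omega_k\qquad(k\ge1),$$
where $\epsilon>0$ and $\epsilon\omega_1\le\frac12$. The functions $\alpha_k\varphi_k''(t)=\epsilon\omega_k\varphi''(2^kt)$ are uniformly bounded, so the arc is $C^{1,1}$. In (b) they tend uniformly to 0 and have modulus of continuity at most $C\omega_k\min(1,2^kx)\le C\omega(x)$, so the arc is $C^{2,\omega}$.

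For $n=4^k$, let $\mathcal E_k$ be the event that coin $k$ is tossed exactly once in the first $n$ trials, and that
$$n_++n_-\ge n/3,\qquad|U|\le2,\qquad\int_TL_n\le10\int_TL_n^0.$$
The single toss has probability at least $\frac12\epsilon\omega_k$. Given it, the three displayed conditions fail with probabilities at most $o(1)$, $\frac1{16}$ and $\frac1{10}$. So $P(\mathcal E_k)\ge\frac14\epsilon\omega_k$ for large $k$.

We claim there is $c>0$ with $\Delta_{4^k}\ge c$ on $\mathcal E_k$ for all large $k$. If not, there are samples in $\mathcal E_k$, for a sequence of $k$ tending to infinity, along which $\Delta_n\to0$. The posterior density of $x$ is a constant times $f(hx)L_n^0(hx)L_n^1(hx)$. The last factor equals 1 for $x\le0$, and is constant on $[\frac54,\frac74]$, with value $\frac12$ or $\frac32$. By (17) and the definition of $\mathcal E_k$, the normalizing constant stays bounded away from 0 and $\infty$. Moreover, locally uniformly,
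$$\log L_n^0(hx)=Ux-(n_++n_-)x^2/(8n)+o(1).$$

Along a subsequence, then, there is a quadratic $\psi$ such that the posterior density converges uniformly to $e^\psi$ on $[-1,0]$, and to $\frac12e^\psi$ or $\frac32e^\psi$ on $[\frac54,\frac74]$. Along a further subsequence, the approximating normal densities have the same limits almost everywhere on these intervals. Their logarithms are quadratics that converge to $\psi$ at three points, hence everywhere. This contradiction proves the claim, and with it (a).

For (b) we use the theorem of Kochen and Stone [10]: if $\sum P(\mathcal E_k)=\infty$ and $P(\mathcal E_k\cap\mathcal E_l)\le CP(\mathcal E_k)P(\mathcal E_l)$ for $k\ne l$, then infinitely many $\mathcal E_k$ occur with positive probability. A union bound over the times at which coins $k$ and $l$ are tossed gives $P(\mathcal E_k\cap\mathcal E_l)\le\epsilon^2\omega_k\omega_l$. So the theorem applies after finitely many events are discarded, and $P(\limsup\Delta_n>0)>0$. This event is invariant under finite permutations of the observations. By the Hewitt–Savage law, its probability is 1. ∎

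## REFERENCES

[1] Bariletto, N., Flores, B. and Walker, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

[2] Barron, A. R. (1986). Discussion of "On the consistency of Bayes estimates." *Ann. Statist.* **14** 26–30.

[3] Birgé, L. (2014). About the non-asymptotic behaviour of Bayes estimators. arXiv:1402.3695.

[4] Freedman, D. A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* **34** 1386–1403.

[5] Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

[6] Freedman, D. and Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11** 1109–1118.

[7] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

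[8] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

[9] Kleijn, B. J. K. and Zhao, Y. Y. (2013). Criteria for posterior consistency. arXiv:1308.1263.

[10] Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8** 248–251.

[11] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[12] Miller, J. W. (2019). Asymptotic normality, concentration, and coverage of generalized posteriors. arXiv:1907.09611.

[13] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **4** 10–26.

[14] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

[15] Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* **43** 113–122.
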